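# MULTISTAGE TRIALS WHOSE LENGTH DEPENDS ON THE RESPONSES

Claude

*Autonomous unpublished manuscript*

A known Bernoulli treatment and an unknown one are used in a Bayesian multistage trial that seeks the largest expected number of successes. At most $N$ patients are available, where $N$ has finite mean and is independent of the responses. In addition, the trial survives each failure with probability $\beta_0>0$ and each success with probability $\beta_1>0$. We ask which distributions of $N$ guarantee, for every prior and every known success rate, an optimal strategy that never returns from the known treatment.

For fully sequential trials the answer is a single log-concavity condition. When $\beta_0\le\beta_1$, it says that the trial would have a regular length if every patient failed. It is then sufficient for any number of stages and necessary for three or more.

When $\beta_1<\beta_0$, the results of Witmer (1986) break down. If also $\beta_0<1$, then for every sufficiently large known $N$ some prior requires the known treatment in the first of two stages, however small $\beta_0-\beta_1$ may be. Moreover, whenever $\beta_1<\beta_0$, the answer depends on the number of stages: for each $D\ge2$, some distribution gives the guarantee with $D+1$ stages but not with $D$.

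*Key words and phrases.* Multistage trial, regular discounting, response-dependent termination.

**1. Introduction.** The results of a clinical trial can influence how long it lasts. Failures may speed the arrival of a replacement therapy, and successes may lead a sponsor to close enrollment. Witmer (1986) showed that, when the number of patients has a regular distribution, a known treatment is needed only in the last stage of a multistage trial. He assumed that this number is independent of the responses, and noted in his Section 3 that dependence would be more realistic. We study how far his conclusion extends under one simple form of dependence.

Treatment 1 has known success probability $\theta_1=\lambda\in(0,1)$. Treatment 2 has success probability $\theta_2=\theta$, with prior $\Pi$. Patient $n$ receives treatment $t_n$ and gives response $X_n\in\{0,1\}$. The number $N$ of available patients has distribution $Q$ on the positive integers, has finite mean, and is independent of everything else. Put $\alpha_n=P(N\ge n)$.

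After a response $x$, an independent chance device closes the trial with probability $1-\beta_x$, where $0<\beta_0,\beta_1\le1$. The expected number of successes under a strategy $\tau$ is therefore

$$u(\tau)=E\sum_{n\ge1}\alpha_nZ_nX_n,\qquad Z_n=\prod_{i<n}\beta_{X_i}.\tag{1}$$

Witmer's model is the case $\beta_0=\beta_1=1$.

A $D$-stage strategy has at most $D$ stages, the last of unlimited length. The length and assignments of a stage are fixed at its start, using the responses from earlier stages, and are carried out while the trial remains open. We write $D=\infty$ for the fully sequential trial.

A *stopping strategy* never uses treatment 2 after treatment 1. Nothing remains to be decided once it has used treatment 1, so that treatment can be confined to its last stage. The tails of (1) are uniformly small. Hence a diagonal argument, as in Witmer's Theorem 3, shows that the maximal utility is attained, both among all $D$-stage strategies and among those that are stopping strategies. Randomization does not increase it.

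For given $\beta_0$, $\beta_1$ and $D$, we say that $Q$ has the *stopping property* if, for every $\lambda$ and $\Pi$, some stopping strategy is optimal.

A nonnegative sequence $w$ is *log-concave* if its positive terms are consecutive and $w_nw_{n+2}\le w_{n+1}^2$ for all $n$. It is *regular* if its tail sums are log-concave. For $\beta_0=\beta_1=1$, Berry and Fristedt (1979) proved that regularity of $(\alpha_n)$ is necessary and sufficient for the sequential stopping property; see also Berry and Fristedt (1985). Witmer (1986) proved sufficiency for each finite $D$ and showed that necessity fails for $D=2$.

Other work has let the responses affect termination or discounting. Berry and Viscusi (1981) studied bandits that end at the first failure. Clayton and Witmer (1988) treated a discount sequence made random by the experimenter's decision to end a first stage. We know of no earlier characterization of the stopping property for (1) with $\beta_0\ne\beta_1$. Two of our devices come from Berry and Fristedt: advancing a strategy by one patient, which Witmer also uses, and testing a discount sequence with a prior that has an atom at zero.

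The condition that replaces regularity is log-concavity of

$$R_n=\sum_{j\ge0}(j+1)\beta^j\omega_{n+j},\qquad \omega_n=\alpha_n-\beta_0\alpha_{n+1},\qquad \beta=\min(\beta_0,\beta_1).\tag{2}$$

In Section 2 we express the utility through a new discount sequence. Section 3 gives the counterexample with $N$ known. In Section 4 we prove that log-concavity of $R$ is the exact condition for sequential trials, and for $D\ge3$ stages when $\beta_0\le\beta_1$. Section 5 shows that when $\beta_1<\beta_0$ it is not sufficient for any finite $D\ge2$. We do not determine the exact class for finite $D$ when $\beta_1<\beta_0$, or for $D=2$.

**2. Closure and discounting.** For a nonnegative sequence $w$ and $0\le x\le1$, let

$$(T_xw)_n=\sum_{j\ge0}x^jw_{n+j},$$

with $T_0w=w$. These operators commute, $\alpha=T_{\beta_0}\omega$, and $R=T_\beta T_\beta\omega$. Define

$$b(\theta)=\beta_0(1-\theta)+\beta_1\theta,\qquad b=b(\lambda),\qquad A=T_b\omega .$$

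Then $A_n>0$ if and only if $\alpha_n>0$, and

$$A_n=\omega_n+bA_{n+1}\ge bA_{n+1}.\tag{3}$$

Also $\sum A_n<\infty$. Indeed, the sum is at most $EN/(1-b)$ if $b<1$, while $b=1$ forces $\beta_0=\beta_1=1$ and $A=\alpha$.

The *gain* $g(\tau)$ is $u(\tau)$ minus the utility of using treatment 1 throughout.

THEOREM 1. *For every strategy,*

$$g(\tau)=\sum_{n\ge1}A_nd_n,\qquad d_n=E\big[Z_n(\theta-\lambda)1\{t_n=2\}\big].\tag{4}$$

PROOF. Let $P_n=\lambda(T_b\alpha)_n$. Then $P_n=\lambda\alpha_n+bP_{n+1}$, and $P_1$ is the utility of using treatment 1 throughout. Given $\theta$ and the first $n-1$ responses, the expectation of

$$\alpha_nZ_nX_n+Z_{n+1}P_{n+1}-Z_nP_n$$

is zero if $t_n=1$. If $t_n=2$, it is $Z_n(\theta-\lambda)[\alpha_n+(\beta_1-\beta_0)P_{n+1}]$. Since $(\beta_1-\beta_0)\lambda=b-\beta_0$, the bracket equals

$$\alpha_n+(b-\beta_0)\sum_{j\ge0}b^j\alpha_{n+1+j}=\sum_{j\ge0}b^j\omega_{n+j}=A_n.$$

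Take expectations, sum over $n$, and use $P_n\to0$. □

Two further quantities will be needed. Put

$$B_n(\theta)=(T_{b(\theta)}A)_n,\qquad M_n(\theta)=1+\theta\beta_1B_{n+1}(\theta)/A_n,\tag{5}$$

the second being defined when $\alpha_n>0$. Given $\theta$ and the first $n-1$ responses, using treatment 2 from patient $n$ onward contributes $Z_n(\theta-\lambda)B_n(\theta)$ to the gain. Trying it on patient $n$, and keeping it for good after a success, contributes $Z_n(\theta-\lambda)A_nM_n(\theta)$. Note that $M_n(1)=B_n(1)/A_n$.

We shall describe finite priors by *weights* proportional to $(\theta-\lambda)\Pi\{\theta\}$. Any weights that are negative below $\lambda$ and positive above it determine a prior. Gains computed from the weights are correct up to a positive factor common to all strategies.

The following lemma is a discrete form of the familiar fact that an increasing exponential weight preserves an increasing failure rate.

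LEMMA 1. *Let $w$ be nonnegative and $0<x\le y\le1$. If $T_xw$ is log-concave and $T_yw$ is finite, then $T_yw$ is log-concave.*

PROOF. The sequences $V=T_xw$ and $W=T_yw$ are positive on the same initial segment of the integers. On that segment,

$$\frac{w_n}{V_n}=1-x\frac{V_{n+1}}{V_n},\qquad \frac{W_n}{V_n}=1+(y-x)\sum_{j\ge1}y^{j-1}\frac{V_{n+j}}{V_n}.$$

The first ratio is nonnegative and nondecreasing, and the second is nonincreasing. Their quotient $w_n/W_n=1-yW_{n+1}/W_n$ is therefore nondecreasing. □

**3. Trials with known $N$.** With $N$ known and no closure, Witmer's Theorem 1 says that the first of two stages needs no observations on treatment 1. In his notation, $K1^*=0$. An arbitrarily slight tendency for successes to close the trial sooner than failures can reverse this.

THEOREM 2. *Let $\beta_1<\beta_0<1$ and fix $\lambda$. For every sufficiently large known $N$ there is a prior on $\{0,1\}$ such that, for $2\le D\le\infty$, every optimal strategy begins with treatment 1 and later uses treatment 2 with positive probability. For $D=2$ this prior gives $K1^*\ge1$.*

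PROOF. Here $\beta_1<b<\beta_0$. Let $c=(1-\beta_0)/(1-b)$, so that $0<c<1$. For $k=N-n\ge0$,

$$A_n=c+(1-c)b^k,\qquad B_n(1)=c\,\frac{1-\beta_1^{k+1}}{1-\beta_1}+(1-c)\frac{b^{k+1}-\beta_1^{k+1}}{b-\beta_1}.$$

It follows that, as $k\to\infty$,

$$M_n(1)=\frac1{1-\beta_1}+\frac{(1-c)\beta_1(1-b)}{c(b-\beta_1)(1-\beta_1)}\,b^k(1+o(1)).$$

Thus $M_1(1)<M_2(1)$ for large $N$. Choose $y$ strictly between these numbers, and put weight $-y$ at $0$ and weight $1$ at $1$.

By (3), $B_n(1)\ge bB_{n+1}(1)$. Backward induction then shows that using treatment 2 throughout is best when $\theta=1$. A strategy that begins with treatment 2 therefore has gain at most

$$B_1(1)-yA_1<0.$$

Now take a first stage with $(t_1,t_2)=(1,2)$, followed by treatment 2 if $X_2=1$ and by treatment 1 otherwise. Its gain is

$$b\,[B_2(1)-yA_2]>0.$$

This proves the first assertion.

For a strategy that fixes all its assignments at the outset, each nonzero $d_n$ is a positive multiple of $\beta_1^i-y\beta_0^i$ for some $i\ge0$. This is negative because $y>1$. Hence an optimal two-stage strategy has a nonempty first stage, which contains patient 1. □

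EXAMPLE 1. Let $N=3$, $\beta_0=0.5$, $\beta_1=0.1$ and $\lambda=0.75$. Let $\theta$ be $1$ with probability $0.725$ and $0$ otherwise. Treatment 1 throughout has utility $0.93$. The best strategy that begins with treatment 2 has utility $0.9285$. The two-stage strategy in the proof has utility $0.930125$.

COMMENT. As the example shows, the advantage can be small. Our results concern exact optimality.

**4. Trials with unknown $N$.** We first give a sufficient condition in three forms, and then a necessary condition. Together they yield the main theorems.

LEMMA 2. *Fix $\lambda$, $\Pi$ and $D$. Suppose that $T_\rho A$ is log-concave, where one of the following holds:*

(a) $\rho=0$;

(b) $\rho=b$ *and* $\beta_0\le\beta_1$;

(c) $\rho=\beta_1\le\beta_0$ *and* $D=\infty$.

*Then some stopping strategy is optimal.*

PROOF. We begin by describing a way to continue any strategy after a given patient $j$. If $t_j=1$, use treatment 1 thereafter. If $t_j=2$, proceed as follows.

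- In case (a), change to treatment 1 for good.
- In case (b), keep treatment 2 for good.
- In case (c), keep treatment 2 after each success. After each failure, keep it with probability $\beta_1/\beta_0$, and otherwise change to treatment 1 for good.

Cases (a) and (b) require no new stage, since the stage containing patient $j$ can be prolonged.

Condition on $\theta$ and on a history before patient $j$ for which $t_j=2$. For $k>j$, the expectation of $(Z_k/Z_j)1\{t_k=2\}$ is $0$, $b(\theta)^{k-j}$ or $\beta_1^{k-j}$ in the respective cases. In case (b) we have $(\theta-\lambda)(b(\theta)^i-b^i)\ge0$ for all $i$. So in every case the continuation satisfies

$$d_k\ge\rho^{k-j}d_j,\qquad k>j.\tag{6}$$

This remains true if the expectations are restricted to an event determined before patient $j$.

Next we reduce to finitely many patients. Write $C=T_\rho A$. By (3), $C_n\ge bC_{n+1}$. Choose $L$ with $\alpha_L>0$, replace $C_n$ by zero for $n>L$, and replace each $A_n$ in (4) by $C_n-\rho C_{n+1}$. The new coefficients are nonnegative, and every gain changes by at most $2\sum_{n>L}A_n$. This bound can be made arbitrarily small, and a best stopping strategy exists. It is therefore enough to treat the truncated problem.

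Responses to treatment 1 leave the posterior unchanged and enter later terms of (4) only through a positive factor. Backward induction over the stages thus gives an optimal nonrandomized strategy that ignores them. Among the finitely many such strategies, let $\tau$ maximize

$$\big(P(t_1=2),\ldots,P(t_L=2)\big)$$

lexicographically. We show that $\tau$ is almost surely a stopping strategy.

Suppose instead that $t_n=1$ and $t_{n+1}=2$ with positive probability, for some $n<L$. Then there is a history $H$ of treatment 2 responses, ending at the start of the stage containing patient $n$, on which $t_n=1$ and for which $P(H,\,t_{n+1}=2)>0$. For the rest of the proof, restrict the expectations defining $d_j$ to $H$. Thus $d_n=0$.

Put $f_k=d_k-\rho d_{k-1}$. For $n\le j<L$,

$$\sum_{k=j+1}^LA_kd_k=\rho C_{j+1}d_j+\sum_{k=j+1}^LC_kf_k.\tag{7}$$

If we use the continuation after patient $j$ on $H$, then by (6) the left side becomes at least $\rho C_{j+1}d_j$. Since $\tau$ is optimal,

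$$\sum_{k=j+1}^LC_kf_k\ge0,\qquad n\le j<L.\tag{8}$$

Extend $\tau$ to patient $L+1$ by the continuation after patient $L$, so that $f_{L+1}\ge0$. In case (c), $f_{L+1}$ is affine in the probability of keeping treatment 2 after a failure. One of the probabilities $0$ and $1$ therefore also gives $f_{L+1}\ge0$, and we use that one.

Form $\tau'$ from $\tau$ by deleting, on $H$, the assignment of patient $n$ and advancing all later assignments and stage boundaries by one patient. This requires no new stage. The deleted response was ignored by $\tau$, and it contributed an independent factor with mean $b$ to each later $Z_k$. Hence the gain of $\tau'$ on $H$ from patients $n,\ldots,L$ is

$$\begin{aligned}
\frac1b\sum_{k=n+1}^{L+1}A_{k-1}d_k
&=\frac1b\sum_{k=n+1}^{L+1}C_{k-1}f_k\\
&\ge\frac1b\sum_{k=n+1}^{L}\frac{C_{k-1}}{C_k}\,C_kf_k\\
&\ge\frac{C_n}{bC_{n+1}}\sum_{k=n+1}^{L}C_kf_k\;\ge\;\sum_{k=n+1}^{L}C_kf_k.
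\end{aligned}$$

The second inequality is summation by parts, using (8) and the fact that $C_{k-1}/C_k$ is nondecreasing. The third uses (8) and $C_n\ge bC_{n+1}$.

By (7), the final sum is the corresponding gain of $\tau$. So $\tau'$ is optimal too. It agrees with $\tau$ before patient $n$ and has a larger value of $P(t_n=2)$, contrary to the choice of $\tau$. □

LEMMA 3. *Let $3\le D\le\infty$. If $R$ is not log-concave, then $Q$ does not have the stopping property.*

PROOF. Choose $0<\lambda<p<1$, with both numbers near $0$ if $\beta_0\le\beta_1$ and both near $1$ otherwise. Then $b(\lambda)$ and $b(p)$ are near $\beta$. The sequence

$$B(p)=T_{b(p)}T_{b(\lambda)}\omega$$

converges termwise to $R$, so we can arrange that it is not log-concave.

Since $A_n=B_n(p)-b(p)B_{n+1}(p)$, the number $M_n=M_n(p)$ is a strictly increasing function of $B_{n+1}(p)/B_n(p)$. Thus $(M_n)$ fails to be nonincreasing. Here and below, indices with $\alpha_n=0$ are omitted.

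Define the finite positive numbers

$$\Lambda_n=\sup_{k\ge1}\frac{\sum_{i<k}\beta_0^iA_{n+i}(1-p)^iM_{n+i}}{\sum_{i<k}\beta_0^iA_{n+i}}.$$

Separating the term $i=0$ gives

$$M_n\le\Lambda_n\le\max\{M_n,(1-p)\Lambda_{n+1}\},$$

and $\Lambda_n=M_n$ at the last index if there is one. If $(\Lambda_n)$ were nonincreasing, these relations would force $\Lambda_n=M_n$ for every $n$, which is impossible. Hence there are $m$ and $y$ with

$$\Lambda_m<y<\Lambda_{m+1}.$$

For $0<\varepsilon<1-p$, take the prior with weight $-y$ at $0$, weight $(1-p)^{1-m}$ at $p$, and weight $\varepsilon^{3/2-m}$ at $1-\varepsilon$. One success on treatment 2 shows that $\theta>\lambda$. By (4), a stopping strategy then does best to keep treatment 2.

Every stopping strategy, even a sequential one, is therefore matched or beaten by some $\sigma_k$, $0\le k\le\infty$. Here $\sigma_k$ uses treatment 2 on the first $k$ patients and keeps it if and only if one of them succeeds. Splitting according to the time of the first success gives

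$$g(\sigma_k)=\sum_{n=1}^k\beta_0^{n-1}A_n\big[(1-p)^{n-m}M_n+\varepsilon^{n-m+1/2}M_n(1-\varepsilon)-y\big],\tag{9}$$

where $M_n(1-\varepsilon)$ is the function in (5) evaluated at $1-\varepsilon$.

For small $\varepsilon$, the terms with $n<m$ are positive. The products $A_nM_n(1-\varepsilon)$ are uniformly bounded, so the atom at $1-\varepsilon$ contributes $O(\varepsilon^{1/2})$ in total to the terms with $n\ge m$. The rest of those terms have nonpositive partial sums because $\Lambda_m<y$. Consequently

$$\sup_kg(\sigma_k)\le g(\sigma_{m-1})+O(\varepsilon^{1/2}).$$

Choose $k$ for which the ratio defining $\Lambda_{m+1}$ exceeds $y$, and consider this strategy. The first stage gives treatment 2 to $m-1$ patients. If there is a success, treatment 2 is kept for good. Otherwise the second stage gives treatment 1 to one patient and then treatment 2 to $k$ patients. The third stage uses treatment 2 if one of these $k$ succeeds, and treatment 1 if none does. The gain is at least

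$$g(\sigma_{m-1})+b\beta_0^{m-1}\sum_{i<k}\beta_0^iA_{m+1+i}\big[(1-p)^iM_{m+1+i}-y\big].$$

The added term is positive and does not depend on $\varepsilon$. For small $\varepsilon$, this strategy beats every stopping strategy. □

We can now give the sequential characterization. When $\beta_0=\beta_1=1$, $R_n=\sum_{i\ge n}\alpha_i$ and it reduces to the theorem of Berry and Fristedt.

THEOREM 3. *For any $\beta_0,\beta_1\in(0,1]$, the distribution $Q$ has the stopping property for $D=\infty$ if and only if $R$ is log-concave.*

PROOF. Necessity is Lemma 3. Suppose that $R=T_\beta T_\beta\omega$ is log-concave, and fix $\lambda$. Since $b\ge\beta$, Lemma 1 shows that

$$T_bT_\beta\omega=T_\beta A$$

is log-concave. If $\beta_1\le\beta_0$, Lemma 2(c) applies. If $\beta_0\le\beta_1$, a second use of Lemma 1 shows that $T_bA$ is log-concave, and Lemma 2(b) applies. □

When failures are at least as likely as successes to close the trial, the same condition serves for trials in stages, and it has a simple meaning.

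THEOREM 4. *Let $\beta_0\le\beta_1$. If $(\alpha_n\beta_0^{n-1})$ is regular, then $Q$ has the stopping property for every $D$. Conversely, if $Q$ has the stopping property for some $D\ge3$, then $(\alpha_n\beta_0^{n-1})$ is regular.*

PROOF. Here $R=T_{\beta_0}\alpha$, so

$$\beta_0^{n-1}R_n=\sum_{i\ge n}\alpha_i\beta_0^{i-1}.$$

The stated regularity is thus equivalent to log-concavity of $R$. Sufficiency follows as in Theorem 3, since Lemma 2(b) holds for every $D$. Necessity is Lemma 3. □

COMMENT. If every patient had success probability $\theta$, the trial would reach patient $n$ with probability $\alpha_nb(\theta)^{n-1}$. By Lemma 1, the condition of Theorem 4 says that this sequence is regular for every $\theta$. Theorem 2 shows that such a condition is not enough when $\beta_1<\beta_0<1$: for known $N$, all these sequences are regular.

EXAMPLE 2. Let $N$ be $1$ or $3$ with equal probabilities. The sequence $\alpha=(1,\frac12,\frac12,0,\ldots)$ is regular. For $\beta_0\le\beta_1$, however,

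$$R_2^2-R_1R_3=(\beta_0-1)/4.$$

For $D\ge3$ and $\beta_1=1$, any positive chance that a failure closes the trial destroys the stopping property.

**5. Trials that are shortened by successes.** Suppose now that $\beta_1<\beta_0$. The continuation used in Lemma 2(c) reacts to each response, so it is not available within a stage. This leaves a gap between our two conditions.

THEOREM 5. *Let $\beta_1<\beta_0$. If $T_{\beta_1}\omega$ is log-concave, then $Q$ has the stopping property for every $D$. If $Q$ has the stopping property for some $D\ge3$, then $T_{\beta_1}T_{\beta_1}\omega$ is log-concave.*

PROOF. Under the first hypothesis, Lemma 1 shows that $A=T_b\omega$ is log-concave for every $\lambda$. Apply Lemma 2(a). The second assertion is Lemma 3. □

The next example shows that no condition independent of $D$ can close the gap.

THEOREM 6. *Let $\beta_1<\beta_0$ and $2\le D<\infty$. There is a distribution $Q$ on $\{1,\ldots,D+1\}$ that has the stopping property for $D+1$ or more stages, and for sequential trials, but not for $D$ stages.*

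PROOF. Let $0<q<\frac12$ and $r=q/\beta_1$. Define

$$\omega_n=(1-q)^2r^{n-1}\quad(n<D),\qquad \omega_D=(1-2q)r^{D-1},\qquad \omega_{D+1}=r^D,$$

with all later terms zero. For $n\le D+1$, the sequence $\alpha=T_{\beta_0}\omega$ satisfies $\alpha_n=r^{n-1}(1+O(q))$. Fix $q$ small enough that $\alpha$ is decreasing. After division by $\alpha_1$ it defines a distribution $Q$. We omit this normalizing constant, which affects no comparison.

Direct summation gives

$$a_i:=\beta_1^i(T_{\beta_1}\omega)_{i+1}=\begin{cases}(1-q)q^i,&0\le i<D,\\ q^D,&i=D,\end{cases}$$

and $R_n=r^{n-1}$ for $n\le D+1$. Thus $R$ is log-concave, and Theorem 3 gives the sequential stopping property. There are at most $D+1$ patients, so $D+1$ stages permit every sequential strategy. This proves the positive assertion.

For the negative assertion, let $0<z<1$ and let $\eta>0$ be small. Take $\lambda=1-\eta/2$, with weight $1-z\eta$ at $1$ and weight $-1$ at $1-\eta$. As $\eta\to0$, we have $b\to\beta_1$ and $A\to T_{\beta_1}\omega$. Put $\kappa=\beta_0/\beta_1>1$.

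Consider a specified history of $i$ responses, all on treatment 2. Using treatment 2 on the next patient contributes to $d_{i+1}$ the amount

$$\begin{cases}\eta\beta_1^i\,(i-z+O(\eta)),&\text{if the history has no failure},\\ \eta\beta_1^i\,(-\kappa+O(\eta)),&\text{if it has exactly one failure},\\ O(\eta^2),&\text{otherwise}.\end{cases}\tag{10}$$

We compare strategies by the limit of $g/\eta$. Write $z_0=q+\cdots+q^{D-1}$, which is less than $1$.

First consider the strategy that gives treatment 1 to patient 1 and then uses treatment 2 until its first failure. It needs only $D$ stages, because patients 1 and 2 can share the first. Its limit is

$$\sum_{i=0}^{D-1}a_{i+1}(i-z)=q(z_0-z).\tag{11}$$

Now consider stopping strategies. The one that begins with treatment 1 has gain zero. Among those that begin with treatment 2, (10) shows that every term is maximized in the limit by keeping treatment 2 exactly until its first failure. That sequential strategy has limit

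$$\sum_{i=0}^Da_i(i-z)=z_0-z+q^D.$$

A $D$-stage stopping strategy that begins with treatment 2 must depart from it. Follow the path on which there are no failures. There are two cases.

CASE 1. Patient $D+1$ receives treatment 1. Then the limit is reduced by at least $a_D(D-z)=q^D(D-z)$.

CASE 2. All $D+1$ patients receive treatment 2. Then two consecutive patients $i$ and $i+1$ belong to the same stage. Patient $i+1$ therefore also receives treatment 2 when patient $i$ is the only one to have failed. The limit is reduced by at least $\kappa a_i\ge\kappa q^D$.

In either case the limit is at most

$$z_0-z+q^D\big(1-\min\{D-z,\kappa\}\big).\tag{12}$$

At $z=z_0$ this is negative. For $z$ slightly smaller than $z_0$, (12) is still negative and (11) is positive. There are only finitely many nonrandomized strategies on $D+1$ patients. So for small $\eta$, every $D$-stage stopping strategy has nonpositive gain, while the strategy in (11) has positive gain. □

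COMMENT. Allowing a return to treatment 2 within the last stage would not rescue Witmer's conclusion here. Let that stage begin at patient $s$ with posterior $\pi$, and put

$$x_i=\int(\theta-\lambda)\,(b(\theta)/b)^i\,d\pi(\theta).$$

A plan that uses treatment 2 at times $n_0<n_1<\cdots$ gains $\sum_ib^{n_i-s}A_{n_i}x_i$, up to a positive factor. When $\beta_1\le\beta_0$, both $x_i$ and $b^nA_n$ are nonincreasing. It is therefore best to use treatment 2 while $x_i>0$ and treatment 1 thereafter.

Finally, the answer is exact and independent of $D\ge3$ if the stopping property is required over a whole range of closure probabilities.

COROLLARY. *Let $3\le D\le\infty$.*

(i) *$Q$ has the stopping property for all $0<\beta_0\le\beta_1\le1$ if and only if $(\alpha_n)$ is log-concave.*

(ii) *For fixed $\beta_0$, $Q$ has the stopping property for all $\beta_1\in(0,1]$ if and only if $(\alpha_n-\beta_0\alpha_{n+1})$ is log-concave.*

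PROOF. If $w$ is log-concave and $x>0$, then $w_n/(T_xw)_n$ is nondecreasing where defined, so $T_xw$ is log-concave. Sufficiency in (i) follows by applying this to $R=T_{\beta_0}\alpha$ and using Theorem 4. In (ii), apply it to $A=T_b\omega$ and use Lemma 2(a).

Conversely, Lemma 3 makes $R$ log-concave throughout the stated range. In (i), $R\to\alpha$ as $\beta_0\to0$. In (ii), $R\to\omega$ as $\beta_1\to0$. Log-concavity is equivalent to the inequalities $w_iw_{j+1}\le w_{i+1}w_j$ for $i<j$, and these pass to termwise limits. □
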